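\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbs}{\mathbb{S}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\qp}{\mathrm{qp}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\slope}{\mathrm{slope}}
\newcommand{\kink}{\mathrm{kink}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Learning Neural Networks with Natural Weights\\ under Smoothed Input Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
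Neural networks with random weights are hard to learn if the input distribution may depend on the weights. If the distribution is fixed first, the known approximation scheme for ReLU networks runs in time $d^{\poly(1/\eps)}$, which is exponential for $\eps=1/d$. We show that a little noise in the inputs brings the time down to quasi-polynomial. Take any distribution on the sphere, and add Gaussian noise of relative size $1/\polylog(d)$. Then all the weights of a random ReLU network of any constant depth, with unit-norm rows and non-increasing widths, can be recovered to inverse quasi-polynomial accuracy in quasi-polynomial time. The learner does not know the distribution, and the labels may be noisy. The proof rests on a general reduction: for a randomly rotated target, every statistical query algorithm for the uniform distribution can be simulated under every such smoothed distribution. For incoherent data the reduction is polynomial, and it yields a polynomial-time algorithm for depth-$2$ Xavier networks.
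\end{abstract}

\section{Introduction}

Neural networks are trained successfully every day, although learning them is intractable in the worst case. A basic task for theory is to find assumptions that exclude the hard instances and still allow wide, deep networks and realistic data.

One candidate assumption is that the weights look random. Daniely and Vardi \cite{DV20} showed that it does not suffice. If refuting random $K$-SAT formulas is hard, then random depth-$2$ networks cannot be learned in polynomial time. Their hard input distribution, however, is built from the weights. Daniely, Srebro and Vardi \cite{DSVb} therefore fixed the distribution before drawing the network. They learned random constant-depth networks to error $\eps$ in time $(\text{size})^{\poly(1/\eps)}$, and posed the existence of an algorithm polynomial in both the size and $1/\eps$ as a central open question. They also noted that a solution must go beyond polynomial approximation and kernel methods.

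Algorithms of that kind usually search for the neurons themselves, and they rely on identities that hold for Gaussian inputs. Such identities are lost when the data is clustered, or lies close to a low-dimensional manifold.

In this work, we show that the randomness of the target can replace the Gaussianity of the inputs. We prove that every mildly smoothed distribution has a signed reweighting that no randomly rotated function can distinguish from the uniform distribution on the sphere. The reweighting is computed from unlabeled data. Hence, for a rotation-invariant random target, any statistical query (SQ) algorithm for the uniform distribution works under every smoothed distribution, with quasi-polynomial overhead.

We then apply this reduction \emph{inside} the network. We recover the first layer, and show that its output distribution again satisfies the hypotheses of the reduction. The rest of the network is a random target on this distribution, so the argument can be repeated. This recovers all the layers in quasi-polynomial time.

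The result does not fully settle the question of \cite{DSVb}. We need smoothing, and beyond depth $2$ the running time is quasi-polynomial, the rows have unit norm, and the widths are non-increasing.

\subsection*{Related work}

{\bf Hardness of learning neural networks.}
Depth-$3$ networks are hard to learn under Gaussian inputs \cite{DV21,CGKM}. With an activation in the output neuron, hardness survives a small random perturbation of the weights, and at depth $2$ it survives a perturbation of both weights and inputs \cite{DSVa}. SQ lower bounds for random networks of depth $\omega(\log d)$ appear in \cite{DGKP,AAK}.

{\bf Algorithms.}
The closest work is \cite{DSVb}. It needs no smoothing, and it is quasi-polynomial for certain analytic activations, but not for the ReLU. Under Gaussian inputs, polynomial-time algorithms are known for depth-$2$ networks that are non-degenerate \cite{ATV} or have positive output weights \cite{DDWZ,Zheng}. The algorithm of \cite{CKM} allows any depth, but is exponential in the network size. For other input distributions, tensor methods use the score function of the density \cite{JSA} or a nonparametric estimate of it \cite{GMOV}. Smoothed learning of low-dimensional concepts is studied in \cite{CKKMS}. On the Boolean cube, \cite{BLMT} lifts uniform-distribution learners to distributions described by shallow decision trees.

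{\bf Techniques that we borrow.}
The fact that a randomly rotated moment-matching distribution fools statistical queries underlies many lower bounds (see \cite{DKRS}). We use it for an upper bound. Our reweighting is computed as in kernel mean matching \cite{HSGBS}, and we handle adaptivity with the rounding of \cite{ILPS}. Random contractions of tensors of logarithmic order go back to \cite{BKS}. Complex Gaussian contractions and coarse-to-fine refinement are used for positive depth-$2$ networks in \cite{Zheng}. Recognizing first-layer neurons by their flat boundaries is standard in model extraction from queries \cite{RK}. One step of Lemma~\ref{lem:hidden} is a Kashin-type argument \cite{LV}.

Section~\ref{sec:prelim} contains definitions, and Section~\ref{sec:results} states the results. Section~\ref{sec:ideas} explains the ideas, and Section~\ref{sec:proofs} gives the proofs.

\section{Preliminaries}\label{sec:prelim}

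\subsection{Notations and terminology}

Let $\sigma(t)=\max\{0,t\}$, applied entrywise. We write $\bar x=x/\norm{x}$, and $\omega$ for the uniform distribution on $\bbs^{d-1}$. The symbols $\poly$, $\polylog$ and $\qp$ denote quantities bounded by $d^C$, $\log^C d$ and $\exp(\log^C d)$ for some constant $C$. A quantity is \emph{negligible} ($\negl$) if it is at most $\exp(-d^{c})$ for a constant $c>0$. All statements are for large enough $d$. Constants in a conclusion may depend on the constants in the hypotheses. Algorithms are given these constants and the architecture. They use real arithmetic, and abort if a stated size bound is violated.

\subsection{Random neural networks}

A depth-$L$ network with widths $n_0=d,n_1,\ldots,n_{L-1},n_L=1$ has matrices $W_l\in\R^{n_l\times n_{l-1}}$, and computes
\[
h^0(x)=x,\qquad h^l(x)=\sigma(W_lh^{l-1}(x))\ \ (1\le l<L),\qquad f(x)=W_Lh^{L-1}(x).
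\]
In a \emph{Xavier network} the rows of the $W_l$ are independent with distribution $\cn(0,I/n_{l-1})$. In a \emph{spherical network} these rows are normalized, so they are independent uniform unit vectors. Both row distributions are among the natural ones of \cite{DV20}. In both cases $f$ is \emph{rotation invariant}: $f\circ U$ has the same law as $f$ for every orthogonal $U$.

\subsection{Smoothed and regular distributions}

Let $\cd_0$ be any distribution on $\sqrt d\,\bbs^{d-1}$, and let $0<\delta\le1$. The \emph{$\delta$-smoothing} of $\cd_0$ is the law of $z+\delta g$, where $z\sim\cd_0$ and $g\sim\cn(0,I)$ are independent. Our proofs use only the following weaker property.

\begin{definition}
A distribution $\cd$ on $\R^d$ is \emph{regular} if there are $\delta\in[1/\qp,1]$ and $\rho\le1-1/\polylog$ such that independent $x,x'\sim\cd$ satisfy:
\begin{itemize}
\item[(R1)] $\sqrt d/4\le\norm x\le4\sqrt d$, except with negligible probability.
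\item[(R2)] $|\inner{\bar x,\bar x'}|\le\rho$, except with negligible probability.
\item[(R3)] For all $T\le\polylog$ and $\beta\ge1/\qp$ there is $K\le\qp$ with the following property. Let $I\subseteq[d]$ have size at most $T$, and let $t$ be an independent vector that is uniform on $[0,1]^I$ and zero outside $I$. Then the law of $x+\delta t$ equals $k\cd+\nu$, for a function $k$ with $\norm k_{L^2(\cd)}\le K$ and a measure $\nu$ of total variation at most $\beta$.
\end{itemize}
\end{definition}

Lemma~\ref{lem:smooth} shows that the $\delta$-smoothing of \emph{every} $\cd_0$ is regular when $\delta\ge1/\polylog$. If $\cd_0$ itself satisfies (R2), then $\delta\ge1/\qp$ is enough. We call a smoothing \emph{incoherent} if $\delta\ge1/\poly$ and $\cd_0$ satisfies (R2) with $\rho=d^{-c}$ for a constant $c>0$. The input distribution is always fixed before the target is drawn.

\subsection{Statistical queries}

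We view targets as functions on the sphere. For a network this loses nothing, since $f(\bar x)=f(x)/\norm x$. An SQ algorithm for $\cd$ submits functions $\phi(u,y)$, and receives $\E_{x\sim\cd}\,\phi(\bar x,f(\bar x))$ up to an error $\tau$. The error may be chosen adversarially, without knowledge of the algorithm's future coins. The algorithm is \emph{quasi-polynomial} if its running time, $1/\tau$, the magnitude of its queries and their evaluation time are at most $\qp$. Polynomial SQ algorithms are defined in the same way. Empirical averages turn either kind into an algorithm of the same efficiency that uses random examples.

A query is \emph{tame} if $\phi(u,y)=\psi_0(u)+y\psi_1(u)$, where $\psi_0,\psi_1$ have supremum norm and Lipschitz constant at most $\qp$. Tame queries can be estimated even when the labels carry conditionally mean-zero noise of quasi-polynomial variance.

\section{Results}\label{sec:results}

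\subsection{Deep networks}

\begin{theorem}\label{thm:deep}
Fix $L$ and $c>0$. Let $f$ be a spherical network of depth $L$ with $d\ge n_1\ge\cdots\ge n_{L-1}\ge d^c$. Let $\cd$ be an unknown regular distribution, and let $\eps\ge1/\qp$. There is a quasi-polynomial SQ algorithm for $\cd$, with tame queries, that with probability at least $1-\eps$ recovers every weight of $f$ to within $\eps$, up to the order of the neurons in each hidden layer.
\end{theorem}

The probability is over the network and the algorithm. In particular, under the $(1/\polylog)$-smoothing of any distribution, $f$ is properly learnable from noisy random examples in quasi-polynomial time. The hypothesis is $\eps$-accurate on the whole ball of radius $d$, including regions that contain no data. Some assumption on $\cd$ is needed for such a conclusion, since otherwise the data could lie in a proper subspace.

\subsection{From the uniform distribution to regular distributions}

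The next theorem makes no assumption on the target other than invariance. For example, it applies to any fixed function composed with a random rotation.

\begin{theorem}\label{thm:transfer}
Let $f$ be a rotation-invariant random function on $\bbs^{d-1}$, let $\ca$ be a quasi-polynomial SQ algorithm for $\omega$, and let $\eta\ge1/\qp$. Let $\cd$ be an unknown regular distribution. There is a quasi-polynomial SQ algorithm $\cb$ for $\cd$ that draws a uniformly random orthogonal matrix $U$ and has the following properties.
\begin{enumerate}
\item Except with probability $\eta$, it reproduces a run of $\ca$ on the target $f\circ U$ against a valid oracle for $\omega$. This target has the law of $f$, and the target and the run are jointly independent of $U$.
\item If the queries of $\ca$ are tame, so are those of $\cb$.
\item If $\ca$ is polynomial, $\eta\ge1/\poly$, and $\cd$ is an incoherent smoothing, then $\cb$ is polynomial.
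\end{enumerate}
\end{theorem}

Prediction guarantees transfer as well. Suppose that with probability $1-\eta$ the algorithm $\ca$ outputs $h$ with loss at most $\eps$ under $\omega$, for some nonnegative loss. By the independence in item 1, the loss of $h\circ U^\top$ under $\cd$, averaged over $U$, equals the loss of $h$ under $\omega$. So $\cb$ achieves loss $\eps/\eta$ under $\cd$ with probability at least $1-3\eta$.

\subsection{Depth-$2$ networks in polynomial time}

\begin{theorem}\label{thm:two}
Let $f$ be a depth-$2$ Xavier network of any width $k\le\poly$, let $\cd$ be an unknown incoherent smoothing, and let $\eps\ge1/\poly$. There is a polynomial SQ algorithm for $\cd$ that with probability at least $1-\eps$ outputs $h$ with $\sup_{\norm x\le d}|h(x)-f(x)|\le\eps$.
\end{theorem}

\paragraph{Open Questions}
The main questions are whether the smoothing can be removed, and whether Theorem~\ref{thm:deep} holds in polynomial time. It would also be interesting to allow increasing widths, biases, and unnormalized rows. Our induction uses the row norms to fix the scale of each hidden neuron, which the function $f$ does not determine.

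\section{Main proof ideas}\label{sec:ideas}

Let $F$ be a bounded function on the sphere, rotated at random. The difference between its means under $\cd$ and under $\omega$ is a sum of contributions from the spherical harmonics of degrees $s\ge1$. By (R2), these contributions decay geometrically in $s$. So only polylogarithmically many degrees have to be removed.

We remove them by applying to $\cd$ a polynomial in the spherical Laplacian that approximates a long run of the heat flow. The result is a signed measure. Each term of the differential operator involves only a few coordinates, and (R3) says that small shifts of a few coordinates can be imitated by reweighting $\cd$. Hence a good reweighting exists, and ridge regression on unlabeled data finds one. We never estimate the density of $\cd$.

We may now assume that the inputs are Gaussian. Let $w$ be a first-layer row. The identity $\sigma(t)-\sigma(-t)=t$ shows that random upper layers cannot hide any linear statistic of a neuron. In particular, the Gaussian Fourier coefficients of $f$ at $w,2w,4w,\ldots$ are all noticeable. We follow this sequence of frequencies with a bounded absolute error, so that each doubling halves the error in $w$. This gives a list of candidates that contains all the rows. We keep a candidate $v$ if $f$ has a kink along $v^\perp$. A nine-point argument shows that deeper neurons cannot create such a kink on any hyperplane.

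Finally, the first-layer output $\sigma(W_1g)$ is regular. This is not immediate, because about half of its coordinates are exactly zero. To raise a few coordinates without changing the others, we move $g$ so that the side effects fall on neurons that are safely switched off.

\subsection*{Proof structure}

Sections~\ref{sec:reweight} and~\ref{sec:transfer} prove Theorem~\ref{thm:transfer}, and Section~\ref{sec:two} deduces Theorem~\ref{thm:two}. Section~\ref{sec:first} recovers the first layer under $\omega$. Section~\ref{sec:hidden} shows that its output is regular, and Section~\ref{sec:deep} completes the induction.

\section{Proofs}\label{sec:proofs}

\subsection{Reweighting a regular distribution}\label{sec:reweight}

\begin{lemma}\label{lem:smooth}
The $\delta$-smoothing of $\cd_0$ is regular if $\delta\ge1/\polylog$, or if $\delta\ge1/\qp$ and $\cd_0$ satisfies (R2). In (R3) one can take $K=e^{T/2}$. An incoherent smoothing satisfies (R2) with $\rho=d^{-c}$ for some $c\in(0,0.1]$.
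\end{lemma}
\begin{proof}
For fixed $t$, the density of $g+t$ relative to $g$ has $L^2$ norm $e^{\norm t^2/2}$. Averaging over $t$, and pushing both laws forward by $(z,g)\mapsto z+\delta g$, cannot increase this norm. This gives (R3) with $\nu=0$. Except with negligible probability, $\norm x^2/d=1+\delta^2\pm d^{-1/4}$ and $\inner{x,x'}/d=\inner{\bar z,\bar z'}\pm d^{-1/4}$. Hence (R1) holds, and $|\inner{\bar x,\bar x'}|\le|\inner{\bar z,\bar z'}|/(1+\delta^2)+O(d^{-1/4})$.
\end{proof}

We use standard facts on spherical harmonics \cite{AH}. Let $Y_s(u)$ be the vector of values of an orthonormal basis of the harmonics of degree $s$, divided by the square root of their number. Then $Y_0=1$, $\norm{Y_s(u)}=1$, and
\[
\inner{Y_s(u),Y_s(v)}=P_s(\inner{u,v}),\qquad P_s(t)=\E\big(t+i\sqrt{1-t^2}\,Z\big)^s,
\]
where $Z$ is a coordinate of a uniform point on $\bbs^{d-2}$. We may assume $\rho\ge d^{-0.1}$. For every $S\le\polylog$,
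\begin{equation}\label{eq:geg}
|P_s(t)|\le\rho^{\min\{s,S\}/2}\qquad\text{whenever }|t|\le\rho.
\end{equation}
Indeed, $|t+i\sqrt{1-t^2}Z|\le\min\{1,\rho+|Z|\}$, and $\rho+\norm Z_{L^S}\le\rho+2\sqrt{S/d}\le\sqrt\rho$.

For $r\in L^2(\cd)$ define $e_s(r)=\norm{\E_{\cd}[r(x)Y_s(\bar x)]-\mathbf 1_{s=0}}$.

\begin{lemma}\label{lem:design}
Let $\cd$ be regular and $1/\qp\le\eps\le1/d$. There is a polynomial $r(\bar x)$ of polylogarithmic degree, depending only on $\cd$ and $\eps$, such that $e_s(r)^2\le\eps$ for all $s\ge0$. Its supremum norm and Lipschitz constant on the sphere are at most $\qp$. It can be computed to uniform accuracy $1/\qp$ by a quasi-polynomial algorithm whose queries are tame and ignore the label. For an incoherent smoothing and $\eps\ge1/\poly$, the same holds with $\poly$ in place of $\qp$.
\end{lemma}
\begin{proof}
\emph{Step 1: a polynomial filter.} Let $\mu_s=s(s+d-2)/(d-1)$, so $1\le\mu_s\le2s$ for $1\le s\le d$. We construct a polynomial $Q$ of degree at most $T\le\polylog$, whose coefficients have $\ell_1$ norm at most $2^T$, such that
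\begin{equation}\label{eq:filter}
|Q(0)-1|\le\eps,\qquad |Q(\mu_s)|\,\rho^{s/4}\le2\eps\quad(1\le s\le d).
\end{equation}
The Laguerre polynomials $L_k(y)=\sum_j\binom kj(-y)^j/j!$ satisfy
\[
(1-q)\sum_{k\ge0}q^kL_k(y)=e^{-yq/(1-q)},\qquad |L_k(y)|\le e^{y/2}
\]
for $y\ge0$ and $0<q<1$ \cite{Sz}. Put $\gamma=1-\rho$, and define $q$ by $\gamma q/(4(1-q))=\log(1/\eps)$. Let $T=\lceil\log(1/\eps)/(1-q)\rceil=O(\gamma^{-1}\log^2(1/\eps))$, and
\[
Q(\mu)=(1-q)\sum_{k<T}q^kL_k(\gamma\mu/4).
\]
Then $|Q(\mu)-\eps^\mu|\le q^Te^{\gamma\mu/8}\le\eps e^{\gamma\mu/8}$ for $\mu\ge0$. Since $\rho^{s/4}\le e^{-\gamma\mu_s/8}$, this gives \eqref{eq:filter}.

\emph{Step 2: a reweighting exists.} We construct $r^*$ with $\norm{r^*}_{L^2(\cd)}\le R\le\qp$, such that $e_s(r^*)\le6\eps$ for all $s\le S$. Here $S$ is any polylogarithmic bound, and $R$ does not depend on it.

Let $s\le S$, let $b$ be a unit vector, and put $p(x)=\inner{b,Y_s(\bar x)}$. Then $|p|\le1$, and the Euclidean Laplacian satisfies $\norm x^2\nabla^2p=-(d-1)\mu_sp$. Therefore
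\begin{equation}\label{eq:op}
Q(\mu_s)\,p=Q\Big(-\frac{\norm x^2\nabla^2}{d-1}\Big)p=\sum_{|\alpha|\le2T}c_\alpha(x)\,\partial^\alpha p,
\end{equation}
where the polynomials $c_\alpha$ do not depend on $p$. By the Leibniz rule, $(\norm x^2\nabla^2)^j$ is a sum of at most $d^{2j}(2j+1)^{2j}$ terms, each a monomial of degree at most $2j$ times a derivative. Hence $\sum_\alpha\sup_{\norm x\le4\sqrt d}|c_\alpha(x)|\le d^{O(T)}$.

We replace each derivative by an average of shifts. Let $M\le d$, and let $\ell_0,\ell_1,\ldots$ be the orthonormal Legendre polynomials on $[0,1]$. Let $I$ be the support of $\alpha$, let $t$ be uniform on $[0,1]^I$, and put
\[
\psi_\alpha(t)=\prod_{j\in I}\sum_{k\le M}\ell_k^{(\alpha_j)}(0)\,\ell_k(t_j).
\]
Then $\E[\psi_\alpha(t)G(t)]=\partial^\alpha G(0)$ for every polynomial $G$ of degree at most $M$. Since $|\ell_k|\le\sqrt{2k+1}$, Markov's polynomial inequality gives $|\psi_\alpha|\le\prod_{j\in I}(M+1)^2(2M^2)^{\alpha_j}\le d^{O(T)}$.

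Write $p(x)=H(x)/\norm x^s$, with $H$ homogeneous of degree $s$. By Banach's theorem, a symmetric multilinear form on a Euclidean space has the same norm as its polynomial. So $|H(z)|\le(\norm{\mathrm{Re}\,z}+\norm{\mathrm{Im}\,z})^s$ on $\mathbb C^d$. Suppose $\norm x\ge\sqrt d/4$, and let $z=x+\zeta\delta t$ for a complex $\zeta$ with $|\zeta|\le d^{1/4}$. Then $\norm{z-x}/\norm x=o(1/S)$. Thus $H(z)(\sum_jz_j^2)^{-s/2}$ is holomorphic in $\zeta$ and bounded by $2$. By Cauchy's estimate, $t\mapsto p(x+\delta t)$ is within $d^{-M/4}$ of its Taylor polynomial of degree $M$. Consequently,
\begin{equation}\label{eq:fd}
\big|\partial^\alpha p(x)-\delta^{-|\alpha|}\,\E_t[\psi_\alpha(t)p(x+\delta t)]\big|\le\delta^{-|\alpha|}\norm{\psi_\alpha}_\infty d^{-M/4}.
\end{equation}

Let $\chi(x)$ be the indicator of the event in (R1). Define signed measures $m_\alpha$ by
\[
\int F\,dm_\alpha=\delta^{-|\alpha|}\,\E_{x,t}\big[\chi(x)c_\alpha(x)\psi_\alpha(t)F(x+\delta t)\big].
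\]
Relative to the law of $x+\delta t$, the measure $m_\alpha$ has a density bounded by $B_\alpha=\delta^{-|\alpha|}\norm{\chi c_\alpha}_\infty\norm{\psi_\alpha}_\infty$. We have $\sum_\alpha B_\alpha\le B:=(d/\delta)^{O(T)}$, uniformly in $M\le d$. Choose $M\le\polylog$ with $Bd^{-M/4}\le\eps$, and apply (R3) with $2T$ and $\beta=\eps/B$. This gives $\sum_\alpha m_\alpha=r^*\cd+\nu$, where $\norm{r^*}_{L^2(\cd)}\le R:=BK$ and $\nu$ has total variation at most $\eps$. By \eqref{eq:op} and \eqref{eq:fd},
\[
\big|\E_\cd[r^*p]-Q(\mu_s)\,\E_\cd\,p\big|\le2\eps+|Q(\mu_s)|\cdot\negl\le3\eps.
\]
For $s\ge1$, (R2) and \eqref{eq:geg} give $(\E_\cd\,p)^2\le\E P_s(\inner{\bar x,\bar x'})\le\rho^{s/2}+\negl$. Using \eqref{eq:filter} and maximizing over $b$, we get $e_s(r^*)\le6\eps$ for $0\le s\le S$.

\emph{Step 3: finding a reweighting.} Choose $S\le\polylog$ with $80SR^2\rho^{S/2}\le\eps/2$. Let $\Phi=(Y_0,\ldots,Y_S)$, $\Sigma=\E_\cd[\Phi(\bar x)\Phi(\bar x)^\top]$, $\lambda=\eps^2/R^2$, and
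\[
r=\inner{\Phi,(\Sigma+\lambda I)^{-1}(1,0,\ldots,0)}.
\]
This is the ridge regression solution: it minimizes $\sum_{s\le S}e_s(r)^2+\lambda\norm r^2_{L^2(\cd)}$ over $L^2(\cd)$. By comparison with $r^*$, the minimum is at most $80S\eps^2\le\eps$. This handles $s\le S$, and shows that $\norm r_{L^2(\cd)}^2\le80SR^2$. For $s>S$, Cauchy--Schwarz and \eqref{eq:geg} give
\[
e_s(r)^2=\E\big[r(\bar x)r(\bar x')P_s(\inner{\bar x,\bar x'})\big]\le80SR^2(\rho^{S/2}+\negl)\le\eps.
\]
We have $|r|\le\sqrt{S+1}/\lambda$, and Bernstein's inequality on great circles bounds the Lipschitz constant. The matrix $\Sigma$ has $d^{O(S)}$ entries, and each is the value of a tame query. Since $\lambda\ge1/\qp$, it suffices to estimate them to accuracy $1/\qp$.

\emph{The polynomial case.} Now $\rho=d^{-c}$. Take $Q(\mu)=\prod_{k=1}^T(1-\mu/\mu_k)$. It vanishes at $\mu_1,\ldots,\mu_T$, and $|Q(\mu_s)|\le(2s)^T$ for $T<s\le d$. So \eqref{eq:filter} holds with a constant $T$. Then $M$, $K$ and $S$ are constants, and $R\le\poly$.
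\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{sec:transfer}

Suppose that $\ca$ makes at most $q$ queries, of magnitude at most $B$ and tolerance $\tau$. Put $\zeta=\eta\tau/(4q)$, and let $r$ be given by Lemma~\ref{lem:design} with $B\sqrt\eps\le\zeta$. The algorithm $\cb$ approximates $r$, draws $U$, and runs $\ca$. To answer a query $\phi$, it estimates
\[
\E_{x\sim\cd}\big[r(\bar x)\,\phi(U^\top\bar x,f(\bar x))\big]
\]
to within $\zeta$. It then rounds the estimate to the nearest point of a grid with spacing $\tau$ and a fresh uniform offset. Items 2 and 3 follow from Lemma~\ref{lem:design}.

Let $f_U=f\circ U$. For each value of $U$ it has the law of $f$, so it is independent of $U$. Define the \emph{ideal run} to use the same coins and offsets, and to answer $\phi$ by rounding $\E_\omega F$, where $F(u)=\phi(u,f_U(u))$. This is a valid run for $\omega$. It is determined by $f_U$, the coins and the offsets, and these are jointly independent of $U$.

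Fix a query $F$ of the ideal run, and let $F_s$ be its harmonic component of degree $s$. For unit vectors $u,v$ we have $\E_U[F(U^\top u)F(U^\top v)]=\sum_s\norm{F_s}_{L^2(\omega)}^2P_s(\inner{u,v})$. Hence the error $X=\E_\cd[r(\bar x)F(U^\top\bar x)]-\E_\omega F$ satisfies
\[
\E_UX^2=\sum_{s\ge0}\norm{F_s}_{L^2(\omega)}^2\,e_s(r)^2\le B^2\eps\le\zeta^2.
\]
If the two runs first differ at this query, then a rounding boundary lies within $|X|+\zeta$ of $\E_\omega F$. The offset is independent of $F$ and $X$, so this has probability at most $2(\E|X|+\zeta)/\tau\le\eta/q$. A union bound proves item 1. \qed

\paragraph{Gaussian queries.}
Let $f$ be a network with a quasi-polynomial Lipschitz constant, and let $g\sim\cn(0,I)$. Let $\psi$ satisfy $\E|\psi(g)|^2\le\qp$, and have supremum norm and Lipschitz constant at most $\qp$ on the ball of radius $2\sqrt d$. By homogeneity, with $\varrho$ distributed as $\norm g$,
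\[
\E[f(g)\psi(g)]=\E_{u\sim\omega}\Big[f(u)\,\E_\varrho\big[\varrho\,\psi(\varrho u)\mathbf 1_{\varrho\le2\sqrt d}\big]\Big]\pm\negl.
\]
The inner expectation can be replaced by a Riemann sum. So tame queries under $\omega$ estimate such Gaussian correlations. The same holds with polynomial bounds.

\subsection{Proof of Theorem~\ref{thm:two}}\label{sec:two}

By Theorem~\ref{thm:transfer}, it suffices to learn $f$ under $\omega$, where a standard spectral method works. Write $f(x)=\sum_ja_j\sigma(\inner{w_j,x})$ with unit vectors $w_j$. Except with negligible probability, $|\inner{w_i,w_j}|\le d^{-1/4}$ for $i\ne j$, $|a_j|\le d$, and the original first-layer rows have norm at least $1/2$. Given such rows, the $a_j$ are independent with densities at most $\sqrt k$. So with probability at least $1-\eps/2$, the numbers $0,a_1,\ldots,a_k$ are also pairwise $\eps/(10k^3)$-separated.

Let $H_m$ be the Hermite tensor of order $m$. For $m\ge1$ we have $\E[f(g)H_{2m}(g)]=c_m\sum_ja_jw_j^{\otimes2m}$, with a known $c_m\ne0$. As a matrix, the sum is $\sum_ja_jv_jv_j^\top$, where $v_j=w_j^{\otimes m}$. The $v_j$ are within $kd^{-m/4}$ of an orthonormal system. Take $m$ to be a large constant, and estimate the matrix to accuracy $d^{-m}$. By the Weyl and Davis--Kahan inequalities, the $k$ eigenvalues of largest modulus and their eigenvectors give the $a_j$ and $\pm v_j$, and hence $\pm w_j$, to any prescribed inverse polynomial accuracy. The signs do not matter, since
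\[
f(x)=\tfrac12\sum_ja_j|\inner{w_j,x}|+\inner{\E[f(g)g],x}. \tag*{\qed}
\]

\subsection{Recovering the first layer}\label{sec:first}

From now on $f$ is as in Theorem~\ref{thm:deep}, with $L\ge2$, and $w_1,\ldots,w_{n_1}$ are the rows of $W_1$. Since $\norm{W_l}\le\sqrt d$, the function $f$ and all pre-activations are $A$-Lipschitz, where $A=d^L$. We use the fact that a coordinate of a uniform unit vector in $\R^n$ has density at most $\sqrt n/2$.

\subsubsection{Two properties of random layers}

\begin{lemma}\label{lem:heavy}
Fix $W_1$, a signed measure $\nu$ on $\R^d$ with a finite first moment, and $\eta>0$. Except with probability $\eta+\negl$ over the other layers,
$|\int f\,d\nu|\ge\eta d^{-L}\,\norm{\int h^1d\nu}$.
\end{lemma}
\begin{proof}
Let $v_l=\int h^ld\nu$, and condition on the first $l$ layers. For a row $w$ of the next hidden layer,
\[
\int\sigma(\inner{w,h^l})\,d\nu-\int\sigma(\inner{-w,h^l})\,d\nu=\inner{w,v_l}.
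\]
With probability at least $1/2$, the right side has modulus at least $\norm{v_l}/(2\sqrt d)$. Since $w$ and $-w$ have the same law, the first integral has modulus at least $\norm{v_l}/(4\sqrt d)$ with probability at least $1/4$. The rows are independent, so $\norm{v_{l+1}}\ge\norm{v_l}/(4\sqrt d)$ except with negligible probability. Finally, $|W_Lv_{L-1}|\ge\eta\norm{v_{L-1}}/\sqrt d$ except with probability $\eta$.
\end{proof}

We also need the dual activation of the ReLU \cite{DFS},
\[
\kappa(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi}=\frac1\pi+\frac t2+\frac{t^2}{2\pi}+\frac{t^4}{24\pi}+\cdots.
\]
It is $1$-Lipschitz, and its coefficients are nonnegative. For unit $u,v\in\R^n$ and a uniform unit $w$, the variable $2n\,\sigma(\inner{w,u})\sigma(\inner{w,v})$ has mean $\kappa(\inner{u,v})$ and bounded subexponential norm. Consider a constant number of points with $\inner{x_a,x_b}/d=C_{ab}+o(1)$ and $C_{aa}=1$. Bernstein's inequality and induction on $l$ show that, except with negligible probability,
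\begin{equation}\label{eq:kernel}
\inner{h^l(x_a),h^l(x_b)}=2^{-l}n_l\big(\kappa^{\circ l}(C_{ab})+o(1)\big)\qquad(1\le l<L).
\end{equation}

For a unit vector $v$, let $\gamma_v=\cn(0,I-vv^\top)$. The next lemma says that the boundary of a deep neuron has no noticeable flat part.

\begin{lemma}\label{lem:flat}
Let $\eta,\Delta\in[1/\qp,1/2]$. Except with probability $\eta$, every pre-activation $t(\cdot)$ in layers $2,\ldots,L-1$ satisfies
\[
\sup_{\norm v=1}\ \Pr_{x\sim\gamma_v}\big(|t(x)|\le A\Delta\big)\le\poly\cdot\eta^{-1}\Delta^{1/3}.
\]
\end{lemma}
\begin{proof}
Let $g_1,g_2,g_3,g_1',g_2',g_3'$ be independent standard Gaussians in $\R^d$, and let $x_{ab}=(g_a+g_b')/\sqrt2$. Let $\mathcal E$ be the event that $|t(x_{ab})|\le3A\Delta$ at all nine points.

Write $t=\inner{w,h^l}$, where $l\ge1$. In the limiting correlation matrix $C$ of the nine points, each row has four off-diagonal entries equal to $1/2$, and the others are zero. So the fourth entrywise power of $C$ is at least $\frac34I$. All entrywise powers of $C$ are positive semidefinite. The series of $\kappa^{\circ l}$ has nonnegative coefficients, and its fourth coefficient is positive. By \eqref{eq:kernel}, except with negligible probability, the Gram matrix of the vectors $h^l(x_{ab})$ is at least $\Omega(n_l)I$. The projection of $\sqrt{n_l}\,w$ on a nine-dimensional subspace has bounded density. Hence $\Pr(\mathcal E)=O((A\Delta)^9)$, over the weights and the points. By Markov's inequality and a union bound, except with probability $\eta$ over the weights, for all the neurons,
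\[
\Pr_{g,g'}(\mathcal E)\le O(d/\eta)\,(A\Delta)^9.
\]

Fix such weights and any $v$. Let $X=\{x\in v^\perp:|t(x)|\le A\Delta\}$ and $p=\gamma_v(X)$. Two applications of Jensen's inequality show that the projections of all nine points on $v^\perp$ lie in $X$ with probability at least $p^9$. Independently, the six Gaussians have $v$-components in $[-\Delta,\Delta]$ with probability at least $(\Delta/2)^6$. Together these events imply $\mathcal E$. Therefore $p^9\le O(dA^9/\eta)\,\Delta^3$.
\end{proof}

\subsubsection{Following a large Fourier coefficient}

\begin{lemma}\label{lem:contract}
There is a constant $C$ with the following property. Let $P(z)=\inner{\mathsf T,z^{\otimes k}}$ for a nonzero complex symmetric tensor $\mathsf T$, where the pairing is bilinear. Suppose that $|P(e)|\ge\theta\norm{\mathsf T}_F$ for a real unit vector $e$, and that $k\ge C\log(2/\theta)$. Let $z$ be a standard complex Gaussian vector. With probability at least $e^{-Ck}$, the component of $\nabla P(z)$ along $e$ is more than $100$ times as long as the orthogonal component.
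\end{lemma}
\begin{proof}
Take $e$ as the first basis vector. Write $z=(s,z')$ and $P=\sum_js^{k-j}P_j(z')$, with $P_j$ homogeneous of degree $j$. The monomials $z^\alpha$ are orthogonal, with $\E|z^\alpha|^2=\alpha!$. Hence the $P_j$ are orthogonal, as are their gradients, and
\[
\E\norm{\nabla P_j}^2=j\,\E|P_j|^2,\qquad \E|P_j|^2\le\tbinom kjj!\,\norm{\mathsf T}_F^2\le k^j\norm{\mathsf T}_F^2.
\]
Fix $s$ with $4k\le|s|^2\le5k$. This event has probability at least $e^{-4k}/2$. Put $a_j=|s|^{2(k-j)}\E|P_j|^2$, so that $a_j\le4^{-j}a_0/\theta^2$. For $Z=|\partial_sP|^2-10^4\norm{\nabla_{z'}P}^2$ we have
\[
\E_{z'}Z=\sum_ja_j\Big(\frac{(k-j)^2}{|s|^2}-10^4j\Big).
\]
The bracket is at least $k/10$ for $j\le k/10^6$, and at least $-10^4k$ otherwise. So $\E Z>0$ if $C$ is large. Now $Z$ is a real polynomial of degree at most $2k$ in Gaussian variables, and hypercontractivity \cite{OD} gives $\norm Z_4\le3^k\norm Z_2$. By H\"older's inequality, $\norm Z_1\ge9^{-k}\norm Z_2$. Since $\E\max\{Z,0\}\ge\norm Z_1/2$, Cauchy--Schwarz gives $\Pr(Z>0)\ge81^{-k}/4$.
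\end{proof}

Define $\hat f(\xi)=\E[f(g)e^{-i\inner{\xi,g}}]$. Let $A'=A\sqrt d$, which bounds the Gaussian $L^2$ norm of $f$.

\begin{lemma}\label{lem:step}
Let $1/\qp\le\theta\le1$, and let $R=C'\sqrt{\log(A'/\theta)}$ for a large constant $C'$. There is a quasi-polynomial algorithm for $\omega$, with tame queries, that maps any $\xi_0$ of norm at most $\qp$ to a random $\xi_1$ within distance $2R$ of it, with the following guarantee. Every fixed $\xi$ with $\norm{\xi-\xi_0}\le2R$ and $|\hat f(\xi)|\ge\theta$ satisfies $\norm{\xi-\xi_1}\le R$ with probability at least $1/\qp$.
\end{lemma}
\begin{proof}
With probability $1/2$ we output $\xi_0$. So we may assume that $v=\xi-\xi_0$ has norm in $[R,2R]$. Let
\[
\mathsf T_k=\E\big[f(g)e^{-i\inner{\xi_0,g}}H_k(g)\big]/\sqrt{k!},\qquad\text{so that}\qquad \sum_k\norm{\mathsf T_k}_F^2\le A'^2.
\]
The Hermite generating function gives $\hat f(\xi)=\sum_k(-i)^k\sqrt{\pi_k}\,\inner{\mathsf T_k,\bar v^{\otimes k}}$, where $(\pi_k)$ is the Poisson distribution with mean $\norm v^2$. Its mass outside $[R^2/2,8R^2]$ is at most $2e^{-R^2/8}$. By Cauchy--Schwarz, those orders contribute at most $\theta/2$, and some $k\in[R^2/2,8R^2]$ has $|\inner{\mathsf T_k,\bar v^{\otimes k}}|\ge\theta/(6R)$.

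Guess $k$, and compute a symmetric estimate of $\mathsf T_k$ with Frobenius error at most $\theta/(12R)$. This takes $d^k\le\qp$ Gaussian queries. Lemma~\ref{lem:contract} applies to the estimate, with $e=\bar v$ and parameter $\theta/(24RA')$. Draw $z$, draw $\zeta$ uniformly from the complex disc of radius $2R$, and output
\[
\xi_1=\xi_0+\mathrm{Re}\big(\zeta\,\nabla P(z)/\norm{\nabla P(z)}\big).
\]
With probability at least $e^{-Ck}$, the normalized gradient equals $b\bar v+v'$ with $|b|\ge0.99$ and $\norm{v'}\le0.01$. Then, with constant probability, $\mathrm{Re}(\zeta b)$ is within $R/2$ of $\norm v$. In that case $\norm{\xi-\xi_1}\le R$.
\end{proof}

\subsubsection{The first-layer algorithm}

\begin{lemma}\label{lem:first}
Let $\eta,\zeta\ge1/\qp$, and order the rows of $W_1$ by their first coordinate. There is a quasi-polynomial algorithm for $\omega$, with tame queries, that outputs $\widehat W$ with $\norm{\widehat W-W_1}\le\zeta$, except with probability $O(\eta)$.
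\end{lemma}
\begin{proof}
\emph{Step 1: a list of candidates.} Given $\Delta'\ge1/\qp$, we list quasi-polynomially many unit vectors, so that every $w_j$ is within $\Delta'$ of one of them.

For a scalar standard Gaussian $y$, let $b(\lambda)=\E[\sigma(y)e^{-i\lambda y}]$. Its imaginary part is $-\lambda e^{-\lambda^2/2}/2$, and two integrations by parts give $\lambda^2b(\lambda)\to-1/\sqrt{2\pi}$ as $\lambda\to\infty$. So $|b(\lambda)|=\Omega(\lambda^{-2})$ for $\lambda\ge1$. The Fourier coefficient of $h_j^1$ at $\lambda w_j$ is $b(\lambda)$. Apply Lemma~\ref{lem:heavy} to the real or the imaginary part of this functional. For $J\le\polylog$ we get that, except with probability $O(\eta)$,
\[
|\hat f(2^mw_j)|\ge\theta:=\Omega\big(\eta\,d^{-L-1}4^{-J}/J\big)\qquad\text{for all $j$ and all $0\le m\le J$}.
\]
The radius in Lemma~\ref{lem:step} is then $R=O(\sqrt{J+\log(d/\eta)})$. Choose $J$ with $2^{1-J}R\le\Delta'$.

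Apply Lemma~\ref{lem:step} to the origin to get $\xi^{(0)}$, and then to $2\xi^{(m-1)}$ to get $\xi^{(m)}$, for $m=1,\ldots,J$. For each $j$, with probability at least $(1/\qp)^{J+1}=1/\qp$, we have $\norm{\xi^{(m)}-2^mw_j}\le R$ for all $m$. The direction of $\xi^{(J)}$ is then within $\Delta'$ of $w_j$. Quasi-polynomially many repetitions produce the list, except with probability $\eta$.

\emph{Step 2: removing false candidates.} Define
\[
\slope_\Delta(v,a)=\E_{x\sim\gamma_v}\frac{f(x+\Delta a)-f(x)}{\Delta},\qquad \kink(v)=\slope_\Delta(v,v)+\slope_\Delta(v,-v).
\]
The function $\slope_\Delta$ is $O(A\sqrt d/\Delta)$-Lipschitz in $(v,a)$. It can be estimated to accuracy $1/\qp$ when $\Delta\ge1/\qp$ and $\Delta\norm a\le d^{-1/2}$. Indeed, giving $x$ a small variance $s^2\ge1/\qp$ in direction $v$ changes it by at most $2As/\Delta$. The densities of $x$ and $x+\Delta a$ relative to $\cn(0,I)$ are then admissible Gaussian queries.

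Let $\theta_0=\eta d^{-L-1}$. The functional $\kink(w_j)$ takes the value $1$ when $f$ is replaced by $h_j^1$. By Lemma~\ref{lem:heavy}, except with probability $O(\eta)$, we have $|\kink(w_j)|\ge\theta_0$ for all $j$.

Conversely, let $\alpha(v)=\min_j\sqrt{1-\inner{v,w_j}^2}$. The second difference $f(x+\Delta v)+f(x-\Delta v)-2f(x)$ has modulus at most $2A\Delta$. It vanishes unless some hidden neuron changes sign on the segment between $x\pm\Delta v$. For a first-layer neuron this has probability at most $\Delta/\alpha(v)$, and Lemma~\ref{lem:flat} covers the other neurons. So, except with probability $\eta$, all unit vectors $v$ satisfy
\[
|\kink(v)|\le\poly\cdot\eta^{-1}\Delta^{1/3}+2Ad\Delta/\alpha(v).
\]
Take $\Delta\ge1/\qp$ so small that the first term is at most $\theta_0/8$. Then $|\kink(v)|\ge\theta_0/4$ implies $\alpha(v)\le16Ad\Delta/\theta_0$.

Run Step 1 with $\Delta'$ so small that a move of length $\Delta'$ changes $\kink$ by at most $\theta_0/4$. Estimate $\kink$ on the list to within $\theta_0/4$, and keep the candidates whose estimate has modulus at least $\theta_0/2$. Every row has a surviving candidate, and every survivor is within $O(Ad\Delta/\theta_0)$ of some $\pm w_j$. Distinct rows have $|\inner{w_i,w_j}|\le1/2$, except with negligible probability. So clustering up to sign yields one vector $v_j\approx\pm w_j$ per row. By decreasing $\Delta$, we can make the error as small as any given $1/\qp$.

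\emph{Step 3: signs and order.} Since $n_1\le d$, except with probability $\eta$ every row is at distance at least $\eta d^{-3/2}$ from the span of the others. Then the pseudoinverse of $W_1$ has norm at most $d^2/\eta$. Let $a_j$ be its $j$-th column. Moving $x$ along $a_j$ changes only the $j$-th first-layer pre-activation. Put $\Delta_1=\eta/d^3$. For $x\in w_j^\perp$ we have $h^1(x-\Delta_1a_j)=h^1(x)$, while $h^1_j(x+\Delta_1a_j)-h^1_j(x)=\Delta_1$. By Lemma~\ref{lem:heavy}, except with probability $O(\eta)$, for all $j$,
\[
\slope_{\Delta_1}(w_j,-a_j)=0,\qquad|\slope_{\Delta_1}(w_j,a_j)|\ge\theta_0.
\]
Let $b_j$ be the columns of the pseudoinverse of the matrix with rows $v_j$. Then $b_j\approx\pm a_j$, with the same sign as in $v_j\approx\pm w_j$. Note that $\Delta_1$ does not depend on $\Delta$. So for small enough $\Delta$, comparing an estimate of $|\slope_{\Delta_1}(v_j,b_j)|$ with $\theta_0/2$ reveals the sign. Finally, except with probability $\eta$, the first coordinates of the rows are $\eta/d^3$-separated. Sorting the estimates then gives the correct order.
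\end{proof}

\subsection{The output of a random layer is regular}\label{sec:hidden}

\begin{lemma}\label{lem:hidden}
Let $W\in\R^{n\times d}$ have independent uniform unit rows, where $d^c\le n\le d$. Except with negligible probability over $W$, the law of $\sigma(Wg)$ for $g\sim\cn(0,I_d)$ is a regular distribution on $\R^n$. We can take $\delta=1$ and $\rho=1/2$, and the constants do not depend on $W$.
\end{lemma}
\begin{proof}
Write $y=Wg$. By \eqref{eq:kernel}, $\norm{\sigma(y)}^2=(\frac12+o(1))n$, and two independent copies of $\sigma(y)$ have cosine $\frac1\pi+o(1)$. Also, at least $0.15n$ coordinates satisfy $y_j\le-1$, since given $g$ they are independent and nearly standard Gaussian. These events fail with negligible probability over $W$ and the inputs. By Markov's inequality, the same is true conditionally on $W$, outside a negligible set of matrices. This gives (R1) and (R2). We prove (R3) in three steps.

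\emph{Step 1: singular values.} Except with negligible probability, for a constant $c_0>0$,
\begin{equation}\label{eq:rip}
\norm W\le6,\qquad\norm{W^\top b}\ge c_0\norm b\ \text{ for all $b$ with at most $0.95n$ nonzero entries.}
\end{equation}
To see this, obtain $W$ by normalizing the rows of a matrix $G$ with $\cn(0,1/d)$ entries. Except with negligible probability, its row norms lie in $[1/2,2]$ and $\norm G\le3$. For a fixed unit $b$, we have $\Pr(\norm{G^\top b}\le4\eps)\le(O(\eps))^d$. The sparse unit vectors have an $\eps$-net of size $2^d(3/\eps)^{0.95d}$. A union bound with a small constant $\eps$ gives \eqref{eq:rip}.

\emph{Step 2: shifts with small side effects.} Let $V\subseteq[n]$ with $|V|\le0.9n$, and let $W_V$ consist of the rows in $V$. We claim that for every $\tau\in\R^V$ there is $a\in\R^d$ with
\begin{equation}\label{eq:shift}
W_Va=\tau,\qquad\norm a\le C\norm\tau,\qquad\norm{W_{V^c}a}_\infty\le C\norm\tau/\sqrt n.
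\end{equation}
Consider the convex set $\{W_Va:\norm a\le1,\ \norm{W_{V^c}a}_\infty\le n^{-1/2}\}$. By the minimax theorem, its support function at $b\in\R^V$ is
\[
\min_{b'\in\R^{V^c}}\ \norm{W^\top(b,b')}+\norm{b'}_1/\sqrt n.
\]
After removing the $\lfloor n/20\rfloor$ entries of $b'$ of largest modulus, the remainder has Euclidean norm $O(\norm{b'}_1/\sqrt n)$. So \eqref{eq:rip} gives $c_0\norm b\le\norm{W^\top(b,b')}+O(\norm{b'}_1/\sqrt n)$. Thus the convex set contains a ball of constant radius around the origin, which proves the claim. Let $a(V,\tau)$ be the solution of \eqref{eq:shift} of least norm.

\emph{Step 3: the density bound.} Let $T$, $\beta$ and $I$ be as in (R3), and let $M,B\ge2$ be polylogarithmic parameters. Put $q(s)=\exp(-M\sigma(s+1)^2)$. Given $g$, form a random set $V\supseteq I$ by leaving out each $j\notin I$ independently with probability $q(y_j)$. The joint density of $(g,V)$ is
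\[
p_V(g)=(2\pi)^{-d/2}e^{-\norm g^2/2}\prod_{j\notin V}q(y_j)\prod_{j\in V\setminus I}(1-q(y_j)).
\]
Fix $\tau\in[0,B]^I$, extended by zeros. For $|V|\le0.9n$ put $a=a(V,\tau)$. A shift by $\pm a$ leaves the last product unchanged. Since $-\log q$ has a $2M$-Lipschitz derivative,
\[
p_V(g+a)\,p_V(g-a)\ge e^{-\norm a^2-2M\norm{Wa}^2}p_V(g)^2\ge e^{-\Gamma}p_V(g)^2,\qquad\Gamma=O(MTB^2).
\]
Therefore
\[
\sum_{|V|\le0.9n}\int\frac{p_V(g)^2}{p_V(g+a)}\,dg\le e^\Gamma\sum_{|V|\le0.9n}\int p_V(g-a)\,dg\le e^\Gamma,
\]
where $0/0=0$. The left side is the squared $L^2$ norm of the density of $(g+a,V)$, restricted to $|V|\le0.9n$, relative to $(g,V)$. Apply $\sigma(W\,\cdot)$, and average over a uniform $\tau\in[0,B]^I$. The resulting measure $m$ has a density of $L^2$ norm at most $e^{\Gamma/2}$ relative to the law of $\sigma(y)$.

Call $(g,V)$ \emph{good} if $|V|\le0.9n$, $y_j\le-1/2$ for all $j\notin V$, and $y_j\ge1-B$ for all $j\in I$. Every $j\notin I$ with $y_j\le-1$ is left out of $V$. So the pair fails to be good with probability at most
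\[
\negl+ne^{-M/4}+Te^{-(B-1)^2/2},
\]
which is at most $\beta$ for suitable $M$ and $B$.

For a good pair and $t\in[0,1]^I$, put $\tau=\sigma(-y_I)+t\in[0,B]^I$. Then
\[
\sigma\big(W(g+a(V,\tau))\big)=\sigma(y)+t.
\]
Indeed, on $I$ the pre-activation becomes $\sigma(y_I)+t$, and on $V\setminus I$ it does not change. On $V^c$ it moves by at most $CB\sqrt{T/n}\le1/2$, so it stays nonpositive. Given $(g,V)$, a uniform $t$ makes $\tau$ uniform on a unit cube inside $[0,B]^I$. Hence the law of $\sigma(y)+t$, restricted to good pairs, is at most $B^Tm$. This proves (R3) with $K=B^Te^{\Gamma/2}\le\qp$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}\label{sec:deep}

We use induction on $L$. By Theorem~\ref{thm:transfer}, it suffices at each depth to give an algorithm for $\omega$ with tame queries. Indeed, the weights of $f$ are obtained from those of $f\circ U$ by multiplying the first matrix by $U^\top$. For $L=1$, we have $W_1=d\,\E_\omega[f(u)u^\top]$.

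Let $L\ge2$. Order the first-layer neurons as in Lemma~\ref{lem:first}, and write $f(x)=f'(\sigma(W_1x))$. The order depends only on $W_1$. So $f'$ is a spherical network of depth $L-1$ on $\R^{n_1}$, independent of $W_1$. Since $d^c\le n_1\le d$, the terms quasi-polynomial and negligible mean the same for $n_1$ as for $d$.

Condition on a matrix $W_1$ for which Lemma~\ref{lem:hidden} holds, and let $\cd'$ be the law of $\sigma(W_1g)$. The induction hypothesis gives a quasi-polynomial algorithm $\cb'$ for $\cd'$, with tame queries, that recovers $f'$ with error and failure probability at most $\eps/2$. This algorithm depends on $\cd'$ only through its regularity constants. In particular, its tolerance $\tau$ and the bounds on its queries are fixed in advance.

Run Lemma~\ref{lem:first} with failure probability $\eps/4$ and an accuracy $\zeta$ chosen below, and obtain $\widehat W$. It remains to answer the queries of $\cb'$. For $u\sim\omega$, let $v=\sigma(W_1u)$ and $\hat v=\sigma(\widehat Wu)$. Then $\bar v$ is distributed as the direction of a sample from $\cd'$, and $f(u)=\norm v\,f'(\bar v)$. By (R1), $\norm v\ge s:=\frac18\sqrt{n_1/d}$, except with negligible probability. Let $\chi$ be $0$ below $s/4$, $1$ above $s/2$, and linear in between. To answer a query $\psi_0+y\psi_1$ of $\cb'$, we ask
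\[
\phi(u,y)=\chi(\norm{\hat v})\Big[\psi_0\Big(\frac{\hat v}{\norm{\hat v}}\Big)+\frac{y}{\norm{\hat v}}\,\psi_1\Big(\frac{\hat v}{\norm{\hat v}}\Big)\Big]
\]
with tolerance $\tau/2$. This query is tame. Since $\norm{\hat v-v}\le\zeta$, its mean differs from the required value by at most $\qp\cdot\zeta+\negl$, where the factor $\qp$ does not depend on $\zeta$. Choose $\zeta\in[1/\qp,\eps]$ so that this is at most $\tau/2$. Then all the answers are valid, and $\cb'$ recovers $f'$. Together with $\widehat W$, this gives all the weights of $f$, except with probability at most $\eps$. \qed

\begin{thebibliography}{99}\small
\bibitem{AAK} N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. ALT 2021.
\bibitem{AH} K. Atkinson, W. Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem{ATV} P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. NeurIPS 2021.
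\bibitem{BKS} B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC 2015.
\bibitem{BLMT} G. Blanc, J. Lange, A. Malik, L.-Y. Tan. Lifting uniform learners via distributional decomposition. STOC 2023.
\bibitem{CKKMS} G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. COLT 2024.
\bibitem{CGKM} S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS 2022.
\bibitem{CKM} S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS 2021.
\bibitem{DFS} A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. NeurIPS 2016.
\bibitem{DSVa} A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: Smoothness and degeneracy. arXiv:2302.07426, 2023.
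\bibitem{DSVb} A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. arXiv:2305.16508, 2023.
\bibitem{DV20} A. Daniely, G. Vardi. Hardness of learning neural networks with natural weights. NeurIPS 2020.
\bibitem{DV21} A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT 2021.
\bibitem{DGKP} A. Das, S. Gollapudi, R. Kumar, R. Panigrahy. On the learnability of deep random networks. arXiv preprint, 2019.
\bibitem{DDWZ} I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
\bibitem{DKRS} I. Diakonikolas, D. Kane, L. Ren, Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. NeurIPS 2023.
\bibitem{GMOV} W. Gao, A. Makkuva, S. Oh, P. Viswanath. Learning one-hidden-layer neural networks under general input distributions. AISTATS 2019.
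\bibitem{HSGBS} J. Huang, A. Smola, A. Gretton, K. Borgwardt, B. Sch\"olkopf. Correcting sample selection bias by unlabeled data. NeurIPS 2006.
\bibitem{ILPS} R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.
\bibitem{JSA} M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: Guaranteed training of neural networks using tensor methods. arXiv preprint, 2015.
\bibitem{LV} Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. IEEE Transactions on Information Theory, 2010.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{RK} D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. ICML 2020.
\bibitem{Sz} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. AMS, 4th edition, 1975.
\bibitem{Zheng} Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
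\end{thebibliography}

\end{document}
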